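# A First-Moment Proof of the RPOSST Robustness Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

RPOSST compresses a large pool of test cases for reinforcement learning policies into a small weighted test. Morrill et al. [2023] show that this test is nearly optimal for a $k$-of-$N$ robustness objective by combining a martingale bound, a theorem on random iterates, and a theorem on best arm identification. We give a short proof for the same algorithm that needs none of these results. It follows one optimal tuple of test cases and compares it with the returned tuple at the moment it is rejected. The resulting guarantee has explicit constants and one fewer confidence parameter.

## 1 Introduction

Running every candidate policy on every available test case is often too expensive. A practitioner would rather run a few cases, provided that their weighted score stays close to the full score even in unfavorable circumstances. The RPOSST$_{\text{SEQ}}$ algorithm of Morrill et al. [2023] builds such a test in two stages. It tunes weights for every $m$-tuple of test cases with regret matching$^+$, stopping at a random round out of $T_1$. It then spends $T_2$ samples choosing a tuple with Successive Rejects (SR).

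Their main result, Theorem 4.1, says that the output is $\varepsilon/q$-optimal with probability $(1-p)(1-q)(1-\alpha)$, where

$$
\varepsilon=\mathcal O\Big(\sqrt{m/T_1}+\sqrt{\log(1/p)/T_1}\Big),\qquad \alpha=\mathcal O(e^{-T_2}). \tag{1}
$$

Each factor in this probability has its own argument. The Azuma–Hoeffding inequality transfers a regret bound from sampled losses to expected losses. A theorem of Johanson et al. [2012] passes from regret to a random iterate. A theorem of Audibert et al. [2010] shows that SR finds an exactly best arm.

The conclusion needs less than these arguments provide. The factor $1/q$ comes from Markov's inequality, which requires only an expectation, so regret does not have to concentrate. SR does not have to find a best arm either. Its output only has to be nearly as good as one fixed tuple, and a single comparison of sample means shows that it is.

Our contribution is a complete proof built on these two observations. It consists of two short lemmas and their combination, and it quotes no regret or bandit theorem. It also removes $p$ from the guarantee.

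## 2 Problem Definition

Let $\mathcal T$ be a finite pool of test cases, and let $K\ge2$ be the number of candidate $m$-tuples from $\mathcal T$. A *test* is a tuple $\tau$ together with weights $x$ in the probability simplex $\triangle^m$. A *scenario* $\omega$ consists of a tuning policy and a target distribution over $\mathcal T$. Scenarios are drawn from an uncertainty distribution $\Psi$. The loss $\ell_\tau(x;\omega)$ is the error in the score that the test gives in scenario $\omega$.

We keep the assumptions of the original analysis. Each $\ell_\tau(\cdot\,;\omega)$ is convex with values in $[0,L]$. At every point of $\triangle^m$, the algorithm can obtain a subgradient whose entries have magnitude at most $G$. Here $L,G>0$, and losses and subgradients are measurable. If a set $\tau^0$ of test cases is mandatory, replace the dimension $m$ by $m+|\tau^0|$ throughout.

## 3 Background

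### 3.1 Robustness

The $k$-of-$N$ criterion [Chen and Bowling, 2012] draws independent scenarios $\omega_1,\dots,\omega_N\sim\Psi$ and averages the $k$ largest losses. Write this sampled loss and its mean as

$$
f_\tau(x)=\max_{I\subseteq\{1,\dots,N\},\ |I|=k}\ \frac1k\sum_{i\in I}\ell_\tau(x;\omega_i),
\qquad F_\tau(x)=\mathbb E f_\tau(x).
$$

The function $f_\tau$ is convex with values in $[0,L]$. Averaging the loss subgradients over a maximizing set $I$ gives a subgradient of $f_\tau$ with entries bounded by $G$. In particular, $F_\tau$ is Lipschitz and attains its minimum.

The RPOSST$_{\text{SEQ}}$ objective is

$$
F^*=\min_\tau\min_{x\in\triangle^m}F_\tau(x).
$$

Morrill et al. write $F_\tau$ as a percentile integral; Proposition A.1 verifies that the two forms agree. A test is *$\delta$-optimal* if $F_\tau(x)\le F^*+\delta$. A tuple is *optimal* if $\min_xF_\tau(x)=F^*$.

### 3.2 Regret

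Regret matching$^+$ [Tammelin, 2014] maintains a nonnegative vector, starting from $z^0=\mathbf 0$. On round $t$ it plays $x^t=z^{t-1}/\mathbf 1^\top z^{t-1}$, or uniform weights if $z^{t-1}=\mathbf 0$. After receiving a subgradient $g^t$, it sets

$$
\rho^t=\langle g^t,x^t\rangle\mathbf 1-g^t,\qquad z^t=[z^{t-1}+\rho^t]_+ .
$$

## 4 RPOSST

Fix integers $T_1\ge1$ and $T_2>K$. The SR sampling schedule [Audibert et al., 2010] is

$$
n_r=\left\lceil\frac{T_2-K}{(K+1-r)\,\overline{\log}K}\right\rceil\quad(1\le r<K),
\qquad \overline{\log}K=\frac12+\sum_{i=2}^K\frac1i .
$$

Our proofs use only the lower bound

$$
n_r\ge n:=\frac{T_2-K}{K\,\overline{\log}K}.
$$

**Algorithm 1** (RPOSST$_{\text{SEQ}}$; Morrill et al., 2023).

1. Draw $T'$ uniformly from $\{1,\dots,T_1\}$, independently of all scenarios.
2. For every tuple $\tau$, run regret matching$^+$ for $T'$ rounds. On round $t$, draw a fresh copy $f^t_\tau$ of $f_\tau$ and supply its subgradient at $x^t_\tau$.
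3. Freeze the weights $W=(x^{T'}_\tau)_\tau$ and run SR. In phase $r=1,\dots,K-1$, draw fresh samples of $f_\tau(x^{T'}_\tau)$ until each surviving tuple has $n_r$ of them. Then reject a surviving tuple with the largest sample mean.
4. Return the last survivor $\tau^*$ and its weights $x^{T'}_{\tau^*}$.

The original pseudocode divides the samples in step 3 by $2L$, which changes no rejection.

**Theorem 4.1.** *Let $\varepsilon=4G\sqrt{m/T_1}$ and $T_0=K+4K^3L^2\,\overline{\log}K/\varepsilon^2$. For every $q\in(0,1)$, Algorithm 1 returns an $\varepsilon/q$-optimal test with probability at least $(1-q)(1-\alpha)$, where*

$$
\alpha=\begin{cases}
0&\text{if }T_2\ge T_0,\\[2pt]
\min\Big\{1,\ 2K^2\exp\Big(-\dfrac{n\varepsilon^2}{8q^2L^2}\Big)\Big\}&\text{otherwise.}
\end{cases}\tag{2}
$$

**The proof is in Appendix B.** The theorem implies the original guarantee for every $p\in(0,1)$. Indeed, $1-p\le1$, our $\varepsilon$ needs only the first term in (1), and $\alpha\le e^{T_0}e^{-T_2}=\mathcal O(e^{-T_2})$.

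### 4.1 The Selection Error

The constant in this $\mathcal O(e^{-T_2})$ depends on $T_1$. Some dependence on the other parameters is unavoidable if (1) is read literally.

To see this, take two test cases, $m=k=N=1$, the absolute loss, and one policy with results $(0,1)$. Let the target be concentrated on the first case with probability $3/5$, and on the second otherwise. The two losses are then Bernoulli with means $2/5$ and $3/5$. With probability at least $(2/5)^{T_2}$, SR sees only ones from the first case and only zeros from the second, so its output has excess loss $1/5$. Letting $T_1\to\infty$ and then $p,q\to0$ shows that any $\alpha$ independent of $T_1,p,q$ is at least $(2/5)^{T_2}$. This is not $\mathcal O(e^{-T_2})$.

One may instead read (1) as asserting $\alpha=\mathcal O(e^{-cT_2})$, with all constants determined by the problem instance. The same two lemmas give that version.

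**Proposition 4.2.** *Let $S$ be the set of optimal tuples. Choose $\gamma>0$ so that $\min_xF_\tau(x)\ge F^*+\gamma$ for all $\tau\notin S$. For every $q\in(0,1)$, Algorithm 1 returns an $|S|\varepsilon/q$-optimal test with probability at least $(1-q)(1-\alpha')$, where $\alpha'=\min\{1,\,2K^2e^{-n\gamma^2/(8L^2)}\}$.*

The original proof takes $\alpha$ from a gap-dependent bound for SR. That step needs some care, since there are $K$ arms rather than $m$, and their gaps depend on the random weights $W$. Our proof avoids these gaps. A remark in Appendix B shows that any valid bound of this kind can still be substituted for $\alpha$.

### 4.2 Deterministic CVaR RPOSST

When $\Psi$ has finite support, the conditional value at risk (CVaR) at fractile $\eta\in(0,1]$ is

$$
C_\tau(x)=\max\Big\{\sum_\omega w_\omega\,\ell_\tau(x;\omega)\ :\ 0\le w_\omega\le\Psi(\omega)/\eta,\ \sum_\omega w_\omega=1\Big\}.
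$$

The deterministic variant runs regret matching$^+$ on every $C_\tau$ for $T$ rounds, combining loss subgradients with a maximizing $w$. It returns the visited test with the smallest CVaR loss. We also recover the corollary of Morrill et al. for this variant.

**Corollary 4.3.** *The returned test is $2G\sqrt{m/T}$-optimal for the CVaR objective.*

## 5 Related Work

The algorithm and its guarantee are due to Morrill et al. [2023], whose proof is the only earlier one we know. Their martingale step follows Farina et al. [2020]. We replace that step and the random-iterate theorem with the standard online-to-batch conversion in expectation [Cesa-Bianchi et al., 2004]. The potential calculation in Lemma B.1 is the usual one for regret matching$^+$ [Tammelin et al., 2015], which goes back to Blackwell [1956] and Hart and Mas-Colell [2000].

In stochastic optimization, the closest argument is that of Ghadimi and Lan [2013]. They stop gradient runs at random times, apply Markov's inequality, and choose among the outputs with fresh samples, whose errors they control by second moments. Their final choice is a single empirical minimization. Lemma B.2 shows that the familiar inequality for an empirical minimizer also holds for SR, with no accumulation of error across phases.

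In the bandit literature, examining the phase in which a good arm is rejected goes back to Audibert et al. [2010]. Zhao et al. [2023] bound the probability of returning an approximately best arm for Sequential Halving, and Li et al. [2026] do so for SR. Those results resolve the dependence on the ordered gaps, which the present theorem does not require. We claim no novelty for these individual techniques. What is new is that their most elementary forms suffice for the RPOSST guarantee.

## 6 Conclusion and Future Work

The excess loss of RPOSST$_{\text{SEQ}}$ is at most the tuning error of one optimal tuple plus twice the largest estimation error. Bounding the means of these two quantities proves the original guarantee. The argument applies to any selection rule that repeatedly discards an empirically worst tuple on a fixed sampling schedule. We have not optimized the dependence of $T_0$ on $K$, and it would be useful to know how much can be saved by sharing scenarios among overlapping tuples.

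## A Theory Background

We record two standard facts. The first, due to Chen and Bowling [2012], matches our notation to the original objective.

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Let $\mu_{k\text{-of-}N}$ be the law of a uniformly chosen one of the $k$ largest. This is the orientation for losses; for utilities one takes the $k$ smallest.

**Proposition A.1** (Percentile form). *$F_\tau(x)=\inf_y\int y\,d\mu_{k\text{-of-}N}$, where $y$ ranges over bounded measurable functions with $\mathbb P[\ell_\tau(x;\omega)\le y(\eta)]\ge\eta$ for all $\eta\in[0,1]$.*

*Proof.* The quantile function $Q(\eta)=\min\{s\ge0:\mathbb P[\ell_\tau(x;\omega)\le s]\ge\eta\}$ is feasible, and every feasible $y$ satisfies $y\ge Q$ on $(0,1]$. So the infimum is $\int Q\,d\mu_{k\text{-of-}N}$. Since $Q$ is nondecreasing, this is the expected average of the $k$ largest $Q(U_i)$. The $Q(U_i)$ are independent copies of the loss. ∎

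**Proposition A.2** (Sample means). *Let $\hat v$ be the average of at least $n$ independent variables in $[0,L]$, each with mean $v$. Then $\mathbb E(\hat v-v)^2\le L^2/(4n)$, and $\mathbb P[|\hat v-v|>s]\le2e^{-2ns^2/L^2}$ for $s>0$.*

The first bound holds because each variable has variance at most $v(L-v)\le L^2/4$. The second is the inequality of Hoeffding [1963].

## B Sequential-Move Model Theory

Denote the loss and the excess loss of each tuned tuple by

$$
v_\tau=F_\tau(x_\tau^{T'}),\qquad X_\tau=v_\tau-F^*\ge0.
$$

Both are functions of $W$. Our goal is to bound $X_{\tau^*}$.

**Lemma B.1** (Tuning). *If $\tau$ is optimal, then $\mathbb EX_\tau\le\varepsilon/2$.*

*Proof.* Drop the subscript $\tau$ and choose $u$ with $F(u)=F^*$. Continue the run through all $T_1$ rounds, which does not affect $x^{T'}$.

The vector $z^{t-1}$ is a multiple of $x^t$, so it is orthogonal to $\rho^t$. The entries of $\rho^t$ have magnitude at most $2G$. Hence

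$$
\|z^t\|_2^2\le\|z^{t-1}+\rho^t\|_2^2\le\|z^{t-1}\|_2^2+4G^2m.
$$

Also $\rho^t\le z^t-z^{t-1}$ coordinatewise. The subgradient inequality gives $f^t(x^t)-f^t(u)\le\langle g^t,x^t-u\rangle=\langle\rho^t,u\rangle$. Since $u\in\triangle^m$,

$$
\sum_{t=1}^{T_1}\big(f^t(x^t)-f^t(u)\big)\le\langle z^{T_1},u\rangle\le\|z^{T_1}\|_2\le2G\sqrt{mT_1}. \tag{3}
$$

Because $f^t$ is independent of $x^t$, the $t$-th summand has mean $\mathbb EF(x^t)-F^*$. Because $T'$ is uniform and independent of the run, the average of these means is $\mathbb EX_\tau$. Dividing (3) by $T_1$ and taking expectations gives the claim. ∎

For the selection stage, imagine that $n_{K-1}$ samples are drawn in advance for every tuple, and that SR reads them as needed. Let $\hat v_{\tau,r}$ be the mean of the first $n_r$ samples for $\tau$, whether or not $\tau$ reaches phase $r$. Conditionally on $W$, Proposition A.2 applies to each of these means, and there are fewer than $K^2$ of them. Put

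$$
Y=\max_{\tau,r}|\hat v_{\tau,r}-v_\tau|.
$$

**Lemma B.2** (Selection). *For every tuple $\tau$, we have $X_{\tau^*}\le X_\tau+2Y$.*

*Proof.* This is clear if $\tau=\tau^*$. Otherwise $\tau$ is rejected in some phase $r$, which $\tau^*$ survives. Then

$$
v_{\tau^*}\le\hat v_{\tau^*,r}+Y\le\hat v_{\tau,r}+Y\le v_\tau+2Y.\qquad∎
$$

**Theorem 4.1** (restated). *With $\alpha$ as in (2), $\mathbb P[X_{\tau^*}\le\varepsilon/q]\ge(1-q)(1-\alpha)$.*

*Proof.* Fix an optimal tuple $\tau$. Bounding a maximum of squares by their sum gives $(\mathbb EY)^2\le\mathbb EY^2\le K^2L^2/(4n)$. The two lemmas therefore yield

$$
\mathbb EX_{\tau^*}\le\frac\varepsilon2+\frac{KL}{\sqrt n}.
$$

If $T_2\ge T_0$, then $n\ge4K^2L^2/\varepsilon^2$, so the right side is at most $\varepsilon$. Markov's inequality gives $\mathbb P[X_{\tau^*}>\varepsilon/q]\le q$. This proves the first case of (2), which already implies (1).

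For the explicit rate at smaller budgets, Proposition A.2 and a union bound give

$$
\mathbb P[Y>s\mid W]\le2K^2e^{-2ns^2/L^2}. \tag{4}
$$

The event $X_\tau\le\varepsilon/(2q)$ is determined by $W$, and it has probability at least $1-q$ by Lemma B.1 and Markov's inequality. Given any $W$, (4) shows that $Y\le\varepsilon/(4q)$ with probability at least $1-\alpha$. So both events hold with probability at least $(1-q)(1-\alpha)$, and then $X_{\tau^*}\le\varepsilon/q$ by Lemma B.2. ∎

This completes the proof of the main theorem. The rest of the appendix covers the supplementary claims of Sections 4.1 and 4.2.

*Remark.* If SR returns a tuple that minimizes $v$, then $X_{\tau^*}\le X_\tau$. The last paragraph of the proof therefore also works with any $\alpha$ that almost surely bounds the conditional probability, given $W$, that SR misses a best arm.

*Proof of Proposition 4.2.* Let $Z=\sum_{\tau\in S}X_\tau$, which is a function of $W$. By Lemma B.1, Markov's inequality and (4), the events $Z\le|S|\varepsilon/(2q)$ and $Y\le\gamma/4$ both hold with probability at least $(1-q)(1-\alpha')$. Suppose that they do. If $\tau^*\in S$, then $X_{\tau^*}\le Z$. Otherwise $X_{\tau^*}\ge\gamma\ge4Y$, so Lemma B.2 gives $X_{\tau^*}\le Z+X_{\tau^*}/2$. In both cases $X_{\tau^*}\le2Z\le|S|\varepsilon/q$. ∎

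*Proof of Corollary 4.3.* Let $(\tau,u)$ minimize $C_\tau(u)$. The derivation of (3) used only the subgradient inequality and the bound $G$, so it applies with $f^t=C_\tau$ and $T_1=T$. Some summand is then at most $2G\sqrt{m/T}$, and the returned test is no worse than that iterate. ∎
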